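\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\title{Inverse Roots of Ill-Conditioned Matrices from\\
$(\frac12+o(1))\log_2\kappa$ Low-Precision Integer Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shampoo and related optimizers need inverse $p$-th roots of badly conditioned
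matrices. At condition number $\kappa$ the usual iterations perform
$\Theta(\log\kappa)$ matrix products on operands of $\Theta(\log\kappa)$ bits,
which has been offered as a reason to build high-precision matrix units. We show
that wide operands are asymptotically unnecessary. Fix $p$, let $A$ be an
$n\times n$ symmetric matrix with spectrum in $[1/\kappa,1]$, and suppose
$\kappa\ge(n/\eps)^{\Omega(1)}$. We give a randomized algorithm that computes
$A^{-1/p}$ to error $\eps$ from an expected $(\frac12+o(1))\log_2\kappa$ exact
products of $n\times n$ integer matrices with $O((\log\log\kappa)^2)$-bit
entries. All other work takes $n^2\operatorname{polylog}\kappa$ bit operations.
The leading constant matches the degree lower bound: for $n\ge\sqrt\kappa$, every
polynomial iteration needs $\frac12\log_2\kappa-O(p)$ products, even in exact
arithmetic. Under the same assumptions we obtain the polar factor from
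$(1+o(1))\log_2\kappa$ such products. The results are asymptotic, and we do not
claim a speedup at present problem sizes.
\end{abstract}

\section{Introduction}

Matrix-preconditioned optimizers are built around inverse roots.
Shampoo~\citep{gupta2018} replaces a gradient $G$ by $L^{-1/4}GR^{-1/4}$, where
$L$ and $R$ accumulate second moments of past gradients. Accelerators are good
at one operation, a large matrix product in low precision, so one would like to
reduce the root to a small number of such products.

Ill-conditioning obstructs this twice. An iteration made of products needs on
the order of $\log\kappa$ of them to reach the bottom of the spectrum. Each
product must also carry on the order of $\log\kappa$ bits, or the bottom of the
spectrum is lost to rounding. \citet{anil2020} met both obstacles when scaling
Shampoo to large models, and moved the computation to double precision on CPUs.
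They argued that future accelerators should support high-precision arithmetic,
and left open whether a mixed-precision algorithm could serve instead.

A wide product can be emulated by many narrow ones, but then the two costs
multiply. With $w$-bit operands, the emulated iteration takes on the order of
$(\log\kappa)^2/w$ products. We show that the two costs can instead be made to
\emph{add}, up to a doubly logarithmic factor. The cost of precision then becomes
a lower-order term already for very small $w$. The same construction brings the
cost of conditioning down to its degree lower bound, including the constant.

\subsection{Contributions}

We count calls to a unit that multiplies two $n\times n$ matrices of $w$-bit
integers exactly. Logarithms are to base two, $p$ is fixed, $A$ has spectrum in
$[1/\kappa,1]$, the target error is $\eps$, and $b=\lceil\log(n\kappa/\eps)\rceil$.
A host processor may perform $n^2b^{O(1)}$ bit operations in total.
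\begin{itemize}
\item \emph{Inverse roots.} For $w\ge C_p\log b$, a randomized algorithm computes
$A^{-1/p}$ with an expected
\[
 \tfrac12\log\kappa+O_p\Bigl(\frac{b\log b}{w}+\log^4b\Bigr)
\]
calls (Theorem~\ref{thm:main}). If $\kappa\ge(n/\eps)^{\Omega(1)}$, this is
$O(\log\kappa)$ for $w=\Theta(\log\log\kappa)$, and
$(\frac12+o(1))\log\kappa$ for $w=\Theta((\log\log\kappa)^2)$.
\item \emph{Polar factors.} The same holds for the polar factor of a matrix with
$O(b)$-bit entries and singular values in $[1/\kappa,1]$, with leading term
$\log\kappa$ (Corollary~\ref{cor:polar}).
\item \emph{The count in exact arithmetic.} Consider programs that combine exact
real products with arbitrary affine operations on entries, know the spectrum of
$A$, and fail with exponentially small probability. For $\kappa\le n$, the least
number of products is $\frac12\log\kappa$ up to an additive
$O_p((\log\log n)^2)$ (Theorem~\ref{thm:lower}). The lower bound concerns these
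programs and polynomial iterations, not arbitrary bit-level algorithms.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textsc{Method} & \textsc{Products} & \textsc{Operand bits}\\
\midrule
Coupled Newton & $\approx3.1\log\kappa$ & $\Theta(\log\kappa)$\\
Coupled Newton, emulated & $\Theta((\log\kappa)^2/w)$ & $w$\\
This paper (expected) & $(\frac12+o(1))\log\kappa$ & $O((\log\log\kappa)^2)$\\
Any polynomial iteration, $n\ge\sqrt\kappa$ & $\ge\frac12\log\kappa-O(1)$ & unlimited\\
\bottomrule
\end{tabular}
\caption{\small The cost of $A^{-1/4}$ when $\kappa\ge(n/\eps)^{\Omega(1)}$.}
\end{table}

The proof combines two facts. A large low-precision unit can act as a slightly
smaller high-precision unit. And after a random change of basis, block
elimination produces small pivot blocks whose condition numbers have
\emph{product} about $\kappa$. Almost all calls can therefore be spent on blocks
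small enough for precision to be free, and these blocks together cost only as
much as a single matrix of condition number $\kappa$.

\subsection{Related work}

The coupled Newton iteration used for Shampoo was analyzed by \citet{guo2006} and
\citet{iannazzo2006}. Scaling improves the constants of such iterations. The
scaled inversion of \citet{pan1991} takes about $\log\kappa$ products, and the
scaled cubic iteration for the polar factor~\citep{chen2014} takes about
$1.45\log\kappa$. Recent work finds optimal compositions of fixed-degree
polynomials~\citep{amsel2025}, fits coefficients to the
spectrum~\citep{yang2026}, uses more general polynomial circuits~\citep{du2026},
and engineers batched root solvers~\citep{modoranu2026}. We know of no earlier
method that attains the constant $\frac12$ for inverse roots, in any precision.

Wide products can be emulated by splitting the
operands~\citep{ozaki2012,henry2019} or by Chinese
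remaindering~\citep{ozaki2025}, and we use the latter. \citet{rump2009} inverts
very ill-conditioned matrices by combining low-precision inversions with
higher-precision products. \citet{gao2026} compute matrix roots by refining a
low-precision Schur-based solution. Factorization methods of this kind already
have the arithmetic cost of a few products, but they consist of a number of
dependent steps that grows with $n$. Our count bounds the work of the unit and
the number of sequential calls at once.

The closest algorithm is that of \citet{sanders2013}, who stop the recursive
inversion of \citet{strassen1969} early and apply Newton's iteration at the
leaves. Our inversion routine has the same outline. Used directly, it may pay for
the full condition number at every leaf, and Lemma~\ref{lem:grading} removes this
loss. The proof of that lemma draws on randomized rank-revealing
factorizations~\citep{demmel2007}, oversampling~\citep{halko2011}, and the
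smoothed analysis of \citet{sankar2006}. Packing independent products by means of
a progression-free set is a classical device~\citep{ruzsa1978,coppersmith1990}.
Our outer loop is a scaled rational Newton iteration. That such iterations need
only $O_p(\log\log(\kappa/\eps))$ inversions is
known~\citep{gawlik2021,gawliknakatsukasa2021}.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} gives the model and the main theorem.
Section~\ref{sec:tools} develops the three tools that the algorithm needs, and
Section~\ref{sec:design} assembles them. Section~\ref{sec:lower} treats exact
arithmetic. Proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\preceq$ for the
Loewner order, and $\cond(S)=\norm S\norm{S^{-1}}$. For a positive definite $B$
in $2\times2$ block form, the Schur complement
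$C=B_{22}-B_{21}B_{11}^{-1}B_{12}$ satisfies
\begin{equation}\label{eq:schur}
 x\tr Cx=\min_y\begin{pmatrix}y\\x\end{pmatrix}\tr B
 \begin{pmatrix}y\\x\end{pmatrix}.
\end{equation}
Hence Schur complements, like principal submatrices, are monotone and homogeneous
functions of $B$, and have spectrum in $[\lambda_{\min}(B),\lambda_{\max}(B)]$.

\paragraph{The accelerator and its host.}
A \emph{call} takes two $n\times n$ matrices with entries in
$\{0,\dots,2^w-1\}$ and returns their exact product. Accumulators of
$2w+\lceil\log n\rceil$ bits suffice for this. The host is a randomized machine
whose cost is measured in bit operations. It may read each input entry to
$O_p(b)$ bits. When $b=n^{o(1)}$, its budget of $n^2b^{O(1)}$ is nearly linear in
the size of the input. In that regime we use it only for entrywise operations,
data movement and matrix--vector products.

\paragraph{The coupled Newton iteration.}
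Starting from $X=I$ and $M=A$, the standard method repeats
\[
 T=\bigl((p+1)I-M\bigr)/p,\qquad X\gets XT,\qquad M\gets T^pM .
\]
It preserves $M=X^pA$ and drives $M$ to $I$. For $p=4$, a step uses four products
and multiplies a small eigenvalue by about $(5/4)^4$. The total is about
$3.1\log\kappa$ products. Our main result is the following.

\begin{theorem}\label{thm:main}
For every integer $p\ge1$ there are a constant $C_p$ and a randomized algorithm
with the following guarantee. It is given $\kappa\ge2$, $\eps\in(0,\frac12]$, and
a symmetric $n\times n$ matrix with $I/\kappa\preceq A\preceq I$. Let
$b=\lceil\log(n\kappa/\eps)\rceil$ and $w\ge C_p\log b$. With probability at
least $1-2^{-b}$, the algorithm returns a symmetric $X$ with
$\norm{X-A^{-1/p}}\le\eps$. It uses $O_p(n^2b^{O(1)})$ host bit operations, and
its expected number of calls is at most
\[
 \tfrac12\log\kappa+C_p\Bigl(\frac{b\log b}{w}+\log^4b\Bigr).
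\]
\end{theorem}

Since $A^{-1/p}\succeq I$, the output also satisfies
$(1-\eps)A^{-1/p}\preceq X\preceq(1+\eps)A^{-1/p}$, which is the guarantee wanted
of a preconditioner. Narrower units are covered as well. Taking
$w=\Theta_p(\log b)$ and splitting the operands into bits gives an expected
$O_p(b\log^2b)$ products of $0/1$ matrices.

\begin{corollary}\label{cor:polar}
Let $G\in\reals^{n\times n'}$, $n'\le n$, have $O(b)$-bit fixed-point entries and
singular values in $[1/\kappa,1]$. For $w\ge C\log b$, its polar factor
$G(G\tr G)^{-1/2}$ can be computed to error $\eps$, with the success probability
and host cost of Theorem~\ref{thm:main}, using an expected
$\log\kappa+O(b\log b/w+\log^4b)$ calls.
\end{corollary}

\section{Scaling Down the Precision}\label{sec:tools}

By increasing $b$ if necessary, we assume that it exceeds a sufficiently large
constant depending on $p$. We also assume $n\ge b^6$. For smaller $n$, the host
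runs Algorithm~\ref{alg:root} by itself with exact rational inverses, in
$O_p(b^{O(1)})$ bit operations. Set
\[
 \Lambda=2^{2b},\qquad \delta=2^{-40b},\qquad u=2^{-53b}.
\]
Let $\rd(Z)$ round each entry of $Z$ to a multiple of $2^{-54b}$, and let
$\sym(Z)=\rd((Z+Z\tr)/2)$. As $n\le2^b$, we have $\norm{\rd(Z)-Z}\le u$.

A matrix is \emph{short} if its entries are dyadic numbers with at most $c_pb$
bits on either side of the binary point, for a sufficiently large constant $c_p$.
All products below are computed exactly, and rounding occurs only where it is
written. Each formula has degree $O_p(1)$ in rounded matrices of norm
$2^{O(b)}$, so all operands are short in a successful run. The algorithm aborts
if one is not.

\subsection{Trading dimension for precision}

Chinese remaindering turns one wide product into many independent narrow ones.
Placing these along a block diagonal would fit $n/d$ products of dimension $d$
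into one call. We need a superlinear number, which a progression-free pattern
supplies.

\begin{lemma}\label{lem:packing}
If $w\ge C_p\log b$, there is an integer $N=O_p(1+b/w)$ with the following
property. Any $t$ products of given short matrices, with all dimensions at most
$d\le n$, can be computed exactly using $\lceil6tN(d/n)^{3/2}\rceil$ calls. The
host cost per call is $O_p(n^2b^{O(1)})$.
\end{lemma}

Let $k$ be the least power of two with $k\ge16N^{2/3}$, and put
\[
 m=\lceil n/(k-1)\rceil,\qquad h=\lfloor m/b\rfloor,\qquad \tau=h/(500n).
\]
Then $k\le b$, $m\le2n/k$, $h\ge b^4$ and $\tau\ge1/(1000b^2)$. Since
$12N(m/n)^{3/2}<1$, \emph{two products of short $m\times m$ matrices fit in a
single call}.

\subsection{Dividing the condition number among blocks}

Block elimination reduces an inversion to at most $k$ inversions of dimension at
most $m$, performed one after another. Each of them could be as ill-conditioned
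as the whole matrix. A random congruence prevents this, because it makes
elimination meet the eigenvalues roughly in decreasing order.

For an offset $r\in\{1,\dots,m\}$, define cut points $\ell_0=0$ and
$\ell_j=\min\{n,r+(j-1)m\}$ for $1\le j\le k$. Block $j$ consists of the indices
in $(\ell_{j-1},\ell_j]$, and empty blocks are dropped. The $j$-th \emph{pivot}
of a positive definite matrix is the Schur complement of its leading
$\ell_{j-1}\times\ell_{j-1}$ submatrix within its leading $\ell_j\times\ell_j$
submatrix. Let $\Gamma$ be an $n\times n$ matrix of independent standard
Gaussians, and set
\begin{equation}\label{eq:omega}
 \Omega=\rd\bigl(I+\Gamma/(8\sqrt n)\bigr).
\end{equation}

\begin{lemma}\label{lem:grading}
Let $S\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put
$\lambda_i=\lambda_1$ for $i<1$ and $\lambda_i=\lambda_n$ for $i>n$, and define
\[
 \alpha_j=\tau^2\lambda_{\ell_j+h},\qquad
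 \beta_j=20\tau^{-2}\lambda_{\ell_{j-1}-h+1}.
\]
\begin{enumerate}
\item[(a)] For each $r$, the following holds with probability at least
$1-17ke^{-h}$. The singular values of $\Omega$ lie in $[\frac12,2]$, and for
every $j$ the $j$-th pivot of $\Omega\tr S\Omega$ has spectrum in
$[\alpha_j,\beta_j]$.
\item[(b)] For uniformly random $r$,
\[
 \E\sum_j\log(\beta_j/\alpha_j)\le(1+2/b)\log\cond(S)+O(k\log b).
\]
\end{enumerate}
\end{lemma}

The overlap $h$ keeps the loss per block polynomial in $b$ rather than in $n$.
The random offset makes it unlikely that a large gap in the spectrum is charged
to two blocks.

\subsection{Inverting a block of unknown condition number}

The condition number of a pivot is not known in advance, and a doubling search
would lose a constant factor. We use the scaled Newton step of \citet{pan1991}
with a fixed scaling just below the extremal one. It multiplies small eigenvalues
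by almost four, and never sends a large eigenvalue below $\Theta(1/b)$. The host
can detect when every eigenvalue has reached that level.

It does so with the power method. For a short $Y\succeq0$, draw $24b$ independent
uniform sign vectors $z$, put $q=16b^2$, and let
$\nu(Y)=(2\max_zz\tr Y^qz)^{1/q}$. We verify in the appendix that
\begin{equation}\label{eq:nu}
 \norm Y\le\nu(Y)\le\bigl(1+1/(8b)\bigr)\norm Y
\end{equation}
with probability at least $1-2^{-2b}$. Let $\eta$ be a power of two in
$[1/(2b),1/b]$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Procedure{Leaf}{$P$}
\State $s\gets$ the least power of two with $s\ge2\nu(P)$;\quad
       $X\gets I/s$;\quad $Y\gets P/s$
\While{$\nu(I-Y)>1-\eta/2$}\Comment{abort after $3b$ steps}
 \State $T\gets4(1-2\eta)(I-Y)$;\quad $(X,Y)\gets(\rd(XT),\rd(YT))$
\EndWhile
\For{$\lceil\log(200b^2)\rceil$ steps}
 \State $T\gets2I-Y$;\quad $(X,Y)\gets(\rd(XT),\rd(YT))$
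\EndFor
\State \Return $\sym(X)$
\EndProcedure
\end{algorithmic}
\caption{Inversion of one block. Each step of either loop is one call.}
\label{alg:leaf}
\end{algorithm}

\begin{lemma}\label{lem:leaf}
Let $P$ be short and symmetric, of dimension at most $m$, with spectrum in
$[1/\Lambda,\Lambda]$. If all estimates satisfy~\eqref{eq:nu}, then
\textsc{Leaf}$(P)$ returns a symmetric matrix within $\delta$ of $P^{-1}$, using
at most $\frac12\log\cond(P)+O(\log b)$ calls.
\end{lemma}

\section{Algorithm Design}\label{sec:design}

\paragraph{Inversion.}
Algorithm~\ref{alg:invert} eliminates the blocks along a balanced binary tree. A
Newton step at each node keeps errors from compounding between levels, so that
$O(b)$ bits are enough throughout. By Lemma~\ref{lem:packing}, the cost of
precision decreases geometrically down the tree.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Procedure{Invert}{$S$}
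\State Draw a fresh uniform offset $r$ and a fresh $\Omega$ as
       in~\eqref{eq:omega}
\State \Return $\Omega\cdot\textsc{Block}(\Omega\tr S\Omega)\cdot\Omega\tr$
\EndProcedure
\Procedure{Block}{$B$}
\If{$B$ consists of one block} \Return $\textsc{Leaf}(B)$ \EndIf
\State Split the list of blocks as evenly as possible, giving
       $B_{11},B_{12},B_{21},B_{22}$
\State $X_1\gets\textsc{Block}(B_{11})$;\quad $F\gets X_1B_{12}$
\State $C\gets\sym(B_{22}-B_{21}F)$;\quad $X_2\gets\textsc{Block}(C)$
\State $J\gets\binom{-F}{I}$;\quad $Z\gets\diag(X_1,0)+JX_2J\tr$
\State \Return $\sym(2Z-ZBZ)$
\EndProcedure
\end{algorithmic}
\caption{Inversion after a random congruence.}
\label{alg:invert}
\end{algorithm}

\begin{lemma}\label{lem:invert}
Let $S$ be a symmetric $n\times n$ matrix with $\rd(S)=S$ and spectrum in
$[8/\Lambda,\Lambda/8]$. With probability at least $1-b^32^{-2b}$,
\textsc{Invert}$(S)$ returns a symmetric matrix within $4\delta$ of $S^{-1}$. Its
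expected number of calls is at most
\[
 \tfrac12\log\cond(S)+O(N+k\log b).
\]
On every input it makes $O_p(b^2)$ calls and uses $O_p(n^2b^{O(1)})$ host bit
operations.
\end{lemma}

\paragraph{Roots.}
For $p\ge2$ we call \textsc{Invert} inside a rational Newton iteration. By
Lemma~\ref{lem:invert}, the leading cost is determined by the product of the
condition numbers of the matrices inverted. The scalings in
Algorithm~\ref{alg:root} make this product telescope to $\kappa\,b^{O_p(1)}$.
This is why the leading constant does not depend on $p$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $X\gets I$;\quad $M\gets\sym(A)$;\quad $L\gets\lceil\log\kappa\rceil$
\For{$K=\lceil p\ln b\rceil+1+p^2+\lceil\log(2b)\rceil$ steps}
 \State $a\gets\lfloor L/p^2\rfloor$;\quad $L\gets L-pa$
 \State $T\gets p\,2^a\cdot\textsc{Invert}\bigl((p-1)I+2^{pa}M\bigr)$
 \State $X\gets\sym(XT)$;\quad $M\gets\sym(T^pM)$
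\EndFor
\State \Return $X$
\end{algorithmic}
\caption{The inverse $p$-th root of $A$, for $p\ge2$.}
\label{alg:root}
\end{algorithm}

\section{Comparison with Exact Arithmetic}\label{sec:lower}

We now ask what unlimited precision could achieve. A \emph{polynomial iteration}
builds its output from $I$ and $A$ by matrix products and scalar linear
combinations. The scalars may depend on $A$ in any way.

Our algorithm also works with submatrices, so we consider a second class. In an
\emph{affine program}, each operand of an exact $n\times n$ real product is an
arbitrary affine function of the entries of $A$ and of earlier products, and so
is the output. The coefficients may depend on the spectrum of $A$ and on a random
seed. A symmetric output $X$ is \emph{acceptable} if
$\frac12A^{-1/p}\preceq X\preceq2A^{-1/p}$. An affine program \emph{solves} a
spectrum if, for each symmetric $A$ with that spectrum, its output is
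unacceptable with probability less than $(2n)^{-\sqrt\kappa}$.

\begin{theorem}\label{thm:lower}
Fix an integer $p\ge1$, and let $\kappa\ge2$.
\begin{enumerate}
\item[(a)] If $n\ge\sqrt\kappa$, there is a spectrum in $[1/\kappa,1]$ for which
$\frac12\log\kappa-\frac{3p+5}{2}$ products are necessary. This holds for every
polynomial iteration with acceptable output, and for every affine program that
solves the spectrum.
\item[(b)] If $n\ge\kappa$ and $n$ is sufficiently large in terms of $p$, every
spectrum in $[1/\kappa,1]$ is solved by an affine program with
$\frac12\log\kappa+O_p((\log\log n)^2)$ products.
\end{enumerate}
\end{theorem}

For polynomial iterations, part~(a) is the classical degree argument. The
extension to affine programs uses the symmetrization of \citet{minsky1969}.
Rounding, modular reduction and norm estimation are not affine, so part~(a) is
not a lower bound in the model of Theorem~\ref{thm:main}. Any positive lower
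bound in that model would show that the host cannot multiply matrices in
$n^2b^{O(1)}$ bit operations, which is beyond known techniques.

\section{Concluding Remarks}

When $\kappa\ge(n/\eps)^{\Omega(1)}$, an exact integer unit with very narrow
operands computes inverse roots at the rate that the degree bound allows for
exact real products. Several limitations remain.
\begin{itemize}
\item The constants are large, and the lower-order terms dominate at the
condition numbers seen in training. We have run no experiments.
\item The host still stores and adds long numbers. The loss of about
$\log\kappa$ bits noted by \citet{anil2020} is real. Our result is that the
matrix unit need not carry those bits.
\item The unit must accumulate exactly, for which we use about $2w+\log n$ bits.
The accumulators are therefore asymptotically narrower than $\log\kappa$ only
when $\log n=o(\log\kappa)$. We do not treat units that round their sums.
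\item For operands of constant width we obtain $O_p(b\log^2b)$ calls. We do not
know whether $O_p(b)$ calls suffice.
\end{itemize}

\appendix

\section{Deferred proofs}\label{sec:proofs}

\subsection{Packing products}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
We may assume $w\le b$ by ignoring any further width. After scaling by
$2^{c_pb}$, the operands are integer matrices, and the entries of a product have
absolute value at most $2^{(4c_p+1)b}$. Let
$N=\lceil2((4c_p+1)b+2)/w\rceil$. The first $N$ primes are $O_p(b^2)$, hence at
most $2^{w/2}$ if $C_p$ is large. For each of them, take its largest power not
exceeding $2^w$. These moduli are pairwise coprime and at least $2^{w/2}$, so a
product is determined by its residues. This leaves $tN$ independent products of
$w$-bit matrices, which we pad with zeros to dimension $d$.

Choose an integer $e\ge0$ with $3^e\le n/d<3^{e+1}$. Let $\mathcal D$ be the set
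of the $2^e$ integers whose $e$ ternary digits lie in $\{0,1\}$. Index a
$3^e\times3^e$ array of $d\times d$ blocks by residues modulo $3^e$. To each pair
$(x,a)\in\mathbb Z_{3^e}\times\mathcal D$ assign one product $U_{x,a}V_{x,a}$.
Put $U_{x,a}$ in block $(x,x+a)$ of the left operand and $V_{x,a}$ in block
$(x+a,x+2a)$ of the right operand. Set all other entries to zero.

The contributions to block $(x,x+2a)$ of the result correspond to pairs
$a_1,a_2\in\mathcal D$ with $a_1+a_2\equiv2a\pmod{3^e}$. Neither side involves a
carry, so comparing digits gives $a_1=a_2=a$. This block is therefore
$U_{x,a}V_{x,a}$. One call thus performs $6^e\ge(n/d)^{3/2}/6$ products, where we
used $6\ge3^{3/2}$. Reduction and reconstruction take $O_p(b^{O(1)})$ bit
operations per entry.
\end{proof}

\subsection{The spectra of the pivots}

We need a bound on the least singular value of a shifted rectangular Gaussian
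matrix. The proof adapts the random-direction argument of \citet{sankar2006}.

\begin{lemma}\label{lem:gauss}
Let $\ell,h\ge1$ and $\ell+h\le n$. Let $H$ be an $(\ell+h)\times\ell$ matrix of
independent Gaussians with unit variance and arbitrary means. Then
$\Pr[\sigma_{\min}(H)<h/(30\sqrt n)]\le8e^{-h}$.
\end{lemma}

\begin{proof}
Let $W=(H\tr H)^{-1}$ and $\theta=e^{-5}$. Fix a unit vector $x$, and rotate so
that it is the first basis vector. Then $x\tr Wx=\rho^{-2}$, where $\rho$ is the
distance from the first column of $H$ to the span of the others. Given the other
columns, $\rho$ is the norm of a shifted standard Gaussian in dimension $h+1$.
Any Gaussian $\xi$ of unit variance has $\E e^{-\xi^2/(2\theta)}\le\sqrt\theta$.
By Markov's inequality,
\begin{equation}\label{eq:smallball}
 \Pr[x\tr Wx\ge1/(\theta h)]=\Pr[\rho^2\le\theta h]
 \le e^{h/2}\theta^{h/2}=e^{-2h}.
\end{equation}

Now take $x=g/\norm g$ for an independent standard Gaussian vector $g$, and let
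$v$ be a top unit eigenvector of $W$. The event
$\sqrt h\le|v\tr g|\le\sqrt h+1$ has probability at least
$\sqrt{2/\pi}\,e^{-h-1}\ge e^{-h}/4$. Independently, the part of $g$ orthogonal
to $v$ has squared norm at most $2n$ with probability at least $\frac12$. On both
events $\norm g^2\le6n$, and so $x\tr Wx\ge\norm W\,h/(6n)$. Comparing
with~\eqref{eq:smallball},
\[
 \Pr\bigl[\norm W\ge6n/(\theta h^2)\bigr]\cdot e^{-h}/8\le e^{-2h}.
\]
The claim follows because $6e^5<900$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grading}]
(a) We use the standard bound
$\Pr[\norm\Gamma>2\sqrt n+t]\le e^{-t^2/2}$~\citep{davidson2001}. With
$t=\sqrt n$, it shows that the singular values of $\Omega$ lie in $[\frac12,2]$
except with probability $e^{-n/2}\le e^{-h}$.

Let $V_i$ hold the top $i$ orthonormal eigenvectors of $S$, and let $\Omega_\ell$
hold the first $\ell$ columns of $\Omega$. Before rounding,
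$8\sqrt n\,V_i\tr\Omega_\ell$ has independent Gaussian entries of unit variance.
For each cut point $\ell\ge1$, apply Lemma~\ref{lem:gauss} to
$V_{\ell+h}\tr\Omega_\ell$ if $\ell+h\le n$, and to the transpose of
$V_{\ell-h}\tr\Omega_\ell$ if $\ell>h$. Except with probability $16ke^{-h}$, all
these matrices have least singular value at least $h/(240n)-u\ge\tau$. Assume
that these events hold, and let $P_j$ be the $j$-th pivot.

For the lower bound, put $\ell=\ell_j$. If $\ell+h\le n$, then
\[
 \Omega_\ell\tr S\Omega_\ell\succeq
 \lambda_{\ell+h}\,\Omega_\ell\tr V_{\ell+h}V_{\ell+h}\tr\Omega_\ell
 \succeq\alpha_jI .
\]
Otherwise $\Omega_\ell\tr S\Omega_\ell\succeq\lambda_nI/4\succeq\alpha_jI$. Since
$P_j$ is a Schur complement in this matrix, $P_j\succeq\alpha_jI$.

For the upper bound, put $\ell=\ell_{j-1}$. If $\ell\le h$, then
$P_j\preceq4\lambda_1I\preceq\beta_jI$. Otherwise, let $\Omega'$ hold the columns
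of block $j$, and let $x$ be a unit vector. The equation
\[
 V_{\ell-h}\tr\Omega_\ell\,y=-V_{\ell-h}\tr\Omega'x
\]
has a solution with $\norm y\le2/\tau$. The vector $z=\Omega_\ell y+\Omega'x$ is
orthogonal to the top $\ell-h$ eigenvectors, and
$\norm z^2\le4(4\tau^{-2}+1)\le20\tau^{-2}$. By~\eqref{eq:schur},
$x\tr P_jx\le z\tr Sz\le\beta_j$.

(b) Put $\gamma_i=\log(\lambda_i/\lambda_{i+1})\ge0$, so that
$\sum_i\gamma_i=\log\cond(S)$. Then
\[
 \log(\beta_j/\alpha_j)=\log(20\tau^{-4})
 +\sum_{\ell_{j-1}-h<i<\ell_j+h}\gamma_i ,
\]
and the first term is $O(\log b)$. The blocks whose sums contain a given
$\gamma_i$ are consecutive. If blocks $j$ and $j+1$ both contain it, then
$|\ell_j-i|<h$ and $\ell_j\equiv r\pmod m$. The expected number of integers with
these two properties is at most $2h/m\le2/b$. Hence $\gamma_i$ is counted at most
$1+2/b$ times in expectation.
\end{proof}

\subsection{Inversion}

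\begin{proof}[Proof of~\eqref{eq:nu}]
We always have $z\tr Y^qz\le n\norm Y^q$, and
$(2n)^{1/q}\le2^{1/(8b)}\le1+1/(8b)$. This gives the upper bound. Let $v$ be a
top unit eigenvector of $Y$. Since $\E(v\tr z)^2=1$ and $\E(v\tr z)^4\le3$, the
Paley--Zygmund inequality gives $\Pr[(v\tr z)^2\ge\frac12]\ge\frac1{12}$. One
such $z$ yields the lower bound, so the failure probability is at most
$(11/12)^{24b}\le2^{-2b}$.

The host computes $\nu(Y)^q$ exactly, by $b^{O(1)}$ matrix--vector products on
numbers of $O_p(b^{O(1)})$ bits. The algorithm only compares $\nu(Y)$ with dyadic
numbers, so no root has to be extracted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
The matrix $Y$ stays symmetric, because $T$ is a polynomial in $Y$. Since
$2\norm P\le s\le5\norm P$, its initial spectrum lies in
$[1/(5\cond(P)),\frac12]$.

Consider the first loop. Suppose that the spectrum of $Y$ lies in
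$[\alpha,1-\eta]$, where $1/(5\Lambda^2)\le\alpha\le\eta$. On this interval
$\alpha(1-\eta)\le y(1-y)\le\frac14$. After one step, every eigenvalue is
therefore at most $1-2\eta+u\le1-\eta$, and at least
\[
 4(1-2\eta)(1-\eta)\alpha-u\ge4(1-4\eta)\alpha .
\]
So we may replace $\alpha$ by $\min\{\eta,4(1-4\eta)\alpha\}$. It follows that
the spectrum lies in $[\eta,1-\eta]$ after any number of steps that is at least
\[
 \frac{\log(5\cond(P))}{\log(4(1-4\eta))}
 =\tfrac12\log\cond(P)+O(1).
\]
Here we used $\eta\le1/b$ and $\log\cond(P)\le4b$. At that point
$\nu(I-Y)\le(1-\eta)(1+\eta/4)\le1-\eta/2$. The loop thus stops by then, in fewer
than $3b$ steps. Whenever it stops, $\norm{I-Y}\le1-\eta/2$.

In the second loop, $\rho=\norm{I-Y}$ is replaced by at most $\rho^2+u$. After
$j$ steps, induction gives $\rho\le(1-\eta/2)^{2^j}+(3^j-1)u/2$. At the end
$2^j\ge200b^2$ and $3^j=b^{O(1)}$, so $\rho\le\delta/(2\Lambda)$.

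Finally, let $E=PX-Y$, which is initially zero. In both loops $\norm T\le4$, so a
step replaces $\norm E$ by at most $4\norm E+(\Lambda+1)u$. There are at most
$4b$ steps, so $\norm E\le4^{4b}\Lambda u$ throughout. At the end,
\[
 \norm{X-P^{-1}}\le\Lambda(\norm E+\rho)\le2^{-41b}+\delta/2\le\delta-u .
\]
Applying $\sym$ adds at most $u$. The two products in a step share one call.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
Assume the event of Lemma~\ref{lem:grading}(a), and that all of the at most
$k(3b+2)$ norm estimates satisfy~\eqref{eq:nu}. The entries of $\Omega$ can be
sampled to total variation error $2^{-4b}$ each, in $b^{O(1)}$ bit operations, by
inverting the Gaussian distribution function. The total failure probability is
at most $b^32^{-2b}$.

\emph{Accuracy.} For each node of the recursion, let $B^\star$ be the input it
would receive if all inverses were exact and nothing were rounded. At the root
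this is $\Omega\tr S\Omega$, so every $B^\star$ has spectrum in
$[2/\Lambda,\Lambda/2]$. By~\eqref{eq:schur}, the matrices $B^\star$ at the
leaves are the pivots. Put $\zeta=2\Lambda^3\delta$. We show, following the order
of execution, that a node at depth $i$ receives an input satisfying
\begin{equation}\label{eq:sandwich}
 (1-\zeta)^iB^\star\preceq B\preceq(1+\zeta)^iB^\star
\end{equation}
and returns a matrix within $\delta$ of $B^{-1}$.

Since $i\le\log k$, \eqref{eq:sandwich} implies
$\frac12B^\star\preceq B\preceq2B^\star$. In particular $B$ has spectrum in
$[1/\Lambda,\Lambda]$, and Lemma~\ref{lem:leaf} covers the leaves.

At an internal node, $B_{11}$ inherits~\eqref{eq:sandwich}, so
$\norm{X_1-B_{11}^{-1}}\le\delta$. Define
\[
 F_0=B_{11}^{-1}B_{12},\qquad C_0=B_{22}-B_{21}F_0,\qquad
 J_0=\tbinom{-F_0}{I}.
\]
Then $\norm{F-F_0}\le\Lambda\delta$ and $\norm{C-C_0}\le2\Lambda^2\delta$. As
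$C_0\succeq I/\Lambda$, we get $(1-\zeta)C_0\preceq C\preceq(1+\zeta)C_0$. By
monotonicity of Schur complements, $C$ satisfies~\eqref{eq:sandwich} at depth
$i+1$. Hence $\norm{X_2-C^{-1}}\le\delta$ and
$\norm{X_2-C_0^{-1}}\le3\Lambda^4\delta$.

We have $B^{-1}=\diag(B_{11}^{-1},0)+J_0C_0^{-1}J_0\tr$, and both $J$ and $J_0$
have norm at most $2\Lambda^2$. Thus
\[
 \norm{Z-B^{-1}}\le\delta+12\Lambda^8\delta+4\Lambda^4\delta\le\Lambda^9\delta .
\]
The identity $B^{-1}-(2Z-ZBZ)=(B^{-1}-Z)B(B^{-1}-Z)$ bounds the error of the
returned matrix by $\Lambda^{19}\delta^2+u$. This is at most $\delta$, because
$\delta=\Lambda^{-20}$, and the induction is complete. Since
$S^{-1}=\Omega(\Omega\tr S\Omega)^{-1}\Omega\tr$, the final error is at most
$4\delta$.

\emph{Cost.} The products with $\Omega$ take $O(N)$ calls. At depth $i$ there are
at most $2^i$ nodes, each of dimension at most $\min\{n,2n/2^i\}$. By
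Lemma~\ref{lem:packing}, the internal nodes take
\[
 \sum_{i\le\log k}2^i\cdot O\bigl(1+N2^{-3i/2}\bigr)=O(k+N)
\]
calls. The input of leaf $j$ has condition number at most $4\beta_j/\alpha_j$. By
Lemma~\ref{lem:leaf}, the leaves take at most
$\frac12\sum_j\log(\beta_j/\alpha_j)+O(k\log b)$ calls. By
Lemma~\ref{lem:grading}(b) and $\log\cond(S)\le4b$, this bound has expectation at
most $\frac12\log\cond(S)+O(k\log b)$.

The abort rules limit every run to $O(N+kb)=O_p(b^2)$ calls, so the failure event
adds $O(1)$ to the expectation. The host handles $O_p(b^2)$ calls, entrywise
operations on matrices, and norm estimates, each at cost $O_p(n^2b^{O(1)})$.
\end{proof}

\subsection{Roots}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $p=1$, apply Lemma~\ref{lem:invert} to $\sym(A)$. This matrix has condition
number at most $4\kappa$, and the error is at most $4\delta+2\kappa^2u\le\eps$.
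The cost is bounded as at the end of this proof. From now on let $p\ge2$.

\emph{The exact iteration.} Let $X_i,M_i,L_i,a_i$ be the values in
Algorithm~\ref{alg:root} with exact inverses and no rounding. Put
$s_i=2^{pa_i}$ and $S_i=(p-1)I+s_iM_i$. All these matrices are positive definite
functions of $A$, and
\[
 M_i=X_i^pA,\qquad M_{i+1}=\varphi(s_iM_i),\qquad
 \varphi(x)=x\Bigl(\frac{p}{p-1+x}\Bigr)^p .
\]
We use three bounds on $\varphi$. The inequality of arithmetic and geometric
means gives $\varphi\le1$. For $x\le1$ we have $\varphi(x)\ge x(2-x)\ge x$,
because $(1-y/p)^{-p}\ge1+y$ for $y=1-x$. For $x\ge1$ we have
$\varphi(x)\ge x^{1-p}$, because $p-1+x\le px$.

Suppose that $M_i$ has spectrum in $[2^{-L_i},1]$, as is true for $i=0$. Then
$s_iM_i$ has spectrum in $[2^{-L_{i+1}},2^{pa_i}]$. Since $p^2a_i\le L_i$, we
have $(p-1)pa_i\le L_{i+1}$. The three bounds now show that $M_{i+1}$ has
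spectrum in $[2^{-L_{i+1}},1]$. It follows that $S_i\succeq I$ and
\begin{equation}\label{eq:telescope}
 \cond(S_i)\le2s_i,\qquad
 \sum_{i<K}\log s_i=L_0-L_K\le\lceil\log\kappa\rceil\le b .
\end{equation}

Put $L_i'=L_i-(p^2-1)$. Then $a_i\ge L_i'/p^2$, so $L'_{i+1}\le(1-1/p)L'_i$.
After $\lceil p\ln b\rceil+1$ steps the integer $L_i'$ is less than one. From
then on $L_i<p^2$ and $a_i=0$, and
$\norm{I-M_{i+1}}\le\norm{I-M_i}^2$. The remaining $p^2+\lceil\log(2b)\rceil$
steps give $\norm{I-M_K}\le e^{-2b}$. As $X_K=A^{-1/p}M_K^{1/p}$,
\[
 \norm{X_K-A^{-1/p}}\le\kappa e^{-2b}\le\eps/2 .
\]

\emph{Rounding.} Mark computed quantities by tildes, and assume that each
inversion succeeds. Note that $\norm{X_i}\le\kappa$, and let
\[
 e_i=\delta+\max\bigl\{\norm{\widetilde M_i-M_i},\
 \norm{\widetilde X_i-X_i}/\kappa\bigr\},\qquad e_0\le2\delta .
\]
Suppose that $s_ie_i\le1/(6p)$. Then $\norm{\widetilde S_i-S_i}\le\frac12$, so
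\begin{equation}\label{eq:close}
 \tfrac12S_i\preceq\widetilde S_i\preceq\tfrac32S_i ,
\end{equation}
and Lemma~\ref{lem:invert} applies to $\widetilde S_i$. The computed inverse is
within $2s_ie_i+4\delta\le6s_ie_i$ of $S_i^{-1}$. The matrix $U_i=pS_i^{-1}$ has
norm at most $2$. Its computed version has error at most $6ps_ie_i$, and hence
norm at most $3$. From $M_{i+1}=s_iU_i^pM_i$ and $X_{i+1}=s_i^{1/p}X_iU_i$ we
obtain
\begin{align*}
 \norm{\widetilde M_{i+1}-M_{i+1}}&\le s_i\bigl(3^pe_i+6p^23^{p-1}s_ie_i\bigr)+u,\\
 \norm{\widetilde X_{i+1}-X_{i+1}}&\le\kappa s_i\bigl(3e_i+6ps_ie_i\bigr)+u .
\end{align*}
Thus $e_{i+1}\le c\,s_i^2e_i$ for a constant $c\ge1$ depending only on $p$. Now
$c^K=b^{O_p(1)}\le2^b$, and $\prod_is_i\le2^b$ by~\eqref{eq:telescope}. By
induction, $e_K$ and all the $s_ie_i$ are at most $2^{3b+1}\delta$, which also
justifies the supposition. Hence
$\norm{\widetilde X_K-X_K}\le\kappa2^{3b+1}\delta\le\eps/2$.

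\emph{Cost.} Some inversion fails with probability at most
$Kb^32^{-2b}\le2^{-b}$. The calls made after a failure add $O(1)$ to the
expectation. Before a failure, \eqref{eq:telescope} and~\eqref{eq:close} give
$\cond(\widetilde S_i)\le6s_i$. The other products of a step take $O_p(N)$ calls.
By Lemma~\ref{lem:invert} and~\eqref{eq:telescope}, the expected total is at most
\[
 \tfrac12\sum_{i<K}\log(6s_i)+K\cdot O_p(N+k\log b)
 \le\tfrac12\log\kappa+O_p\bigl((N+N^{2/3}\log b)\log b\bigr).
\]
Finally, $N^{2/3}\log b\le N+\log^3b$ and $N=O_p(1+b/w)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:polar}]
Form $G\tr G$ exactly, and pad it with an identity block to dimension $n$. Apply
Theorem~\ref{thm:main} with $p=2$ and condition bound $\kappa^2$, which at most
doubles $b$. Multiply $G$ by the leading $n'\times n'$ block of the result. Since
$\norm G\le1$, the error is at most $\eps$. The two extra products take
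$O(1+b/w)$ calls.
\end{proof}

\subsection{Exact arithmetic}

We use two classical facts. The Markov brothers' inequality states that a
polynomial $f$ of degree at most $D$ satisfies
$\max|f'|\le2D^2\max|f|/(y-x)$ on an interval $[x,y]$. Helly's theorem states
that finitely many convex sets in $\reals^d$ have a common point if every
subfamily of at most $d+1$ of them does.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We may assume $\kappa>32\cdot8^p$, since otherwise the bound is trivial. Let
$D$ be the largest integer below $\sqrt{\kappa/(32\cdot8^p)}$. Suppose that a
polynomial $f$ of degree at most $D$ satisfies
\begin{equation}\label{eq:slab}
 \tfrac12x^{-1/p}\le f(x)\le2x^{-1/p}
\end{equation}
for all $x\in[1/\kappa,1]$. Then $f(1/\kappa)-f(8^p/\kappa)\ge\kappa^{1/p}/4$, so
$|f'|\ge\kappa^{1+1/p}/(4\cdot8^p)$ at some point. The Markov brothers'
inequality gives $|f'|\le8D^2\kappa^{1/p}$. This contradicts the choice of $D$.

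For each $x$, \eqref{eq:slab} defines a closed convex set of coefficient vectors
in $\reals^{D+1}$. Any $D+1$ of these sets have bounded intersection. By
compactness and Helly's theorem, there are at most $D+2$ points at
which~\eqref{eq:slab} cannot hold simultaneously. Since
$D+2\le\sqrt\kappa\le n$, we can fix a spectrum that contains these points.

A computation with $t<\frac12\log\kappa-\frac{3p+5}2$ products has degree at most
$2^t\le D$. A polynomial iteration with that many products outputs $f(A)$ with
$\deg f\le D$, and this is not acceptable.

Now suppose that an affine program with $t$ products solves the spectrum. Restrict
it to the finitely many inputs $A=\diag(x_1,\dots,x_n)$ with that spectrum. For
each seed, the output entry $X_{11}$ is a polynomial $Q(x_1,\dots,x_n)$ of degree
at most $D$. Such polynomials form a space of dimension at most $(n+1)^D$. An
acceptable output satisfies the convex constraint
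$\frac12x_1^{-1/p}\le Q(x)\le2x_1^{-1/p}$. Since
$(n+1)^D+1\le(2n)^{\sqrt\kappa}$, a union bound shows that any $(n+1)^D+1$ of
these constraints are met by a single seed. By Helly's theorem, one polynomial
$Q$ of degree at most $D$ meets them all.

Average $Q$ over the permutations of $x_2,\dots,x_n$, which preserves the
constraints. The average is a polynomial in $x_1$ and the power sums
$\sum_{i\ge2}x_i^j$. Its weighted degree is at most $D$ when the $j$-th power sum
has weight $j$. On our inputs, that power sum equals a constant minus $x_1^j$. We
obtain a polynomial in $x_1$ of degree at most $D$ that satisfies~\eqref{eq:slab}
on the whole spectrum, a contradiction.

(b) Run the algorithm of Theorem~\ref{thm:main} over the reals, with
$\eps=\frac12$ and without rounding or abort rules. An output within $\frac12$ of
$A^{-1/p}$ is acceptable. Here $b=\Theta(\log n)$, so $n\ge b^6$ for large $n$.
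No moduli are needed, and the packing in Lemma~\ref{lem:packing} is valid over
$\reals$. We may therefore take $N=1$ and $k=16$. The matrices $\Omega$ form the
seed. Apart from the products, only the norm estimates are not affine, and we
remove them as follows.

The exact matrix to be inverted, $S=S_i$ or $S=A$ if $p=1$, has a known spectrum.
Choose the offset that minimizes $\sum_j\log(\beta_j/\alpha_j)$ for this
spectrum. Assume the event of Lemma~\ref{lem:grading}(a) for $S$.
By~\eqref{eq:close}, \eqref{eq:sandwich} and monotonicity, the input of leaf $j$
has spectrum in the known interval $[\alpha_j/4,4\beta_j]$. In
Algorithm~\ref{alg:leaf}, take $s=8\beta_j$ and run the first loop for a
prescribed $\frac12\log(\beta_j/\alpha_j)+O(1)$ steps. Since
$\log(\beta_j/\alpha_j)=O(b)$, the proof of Lemma~\ref{lem:leaf} with $u=0$ shows
that $Y$ then has spectrum in $[\eta,1-\eta]$. The rest of the analysis is
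unchanged.

By Lemma~\ref{lem:grading}(b) and~\eqref{eq:telescope}, the program has
$\frac12\log\kappa+O_p(\log^2b)$ products. It fails with probability at most
$17kKe^{-h}$, where $h=\Omega(n/\log n)$. Since $\kappa\le n$, this is less than
$(2n)^{-\sqrt\kappa}$ for large $n$.
\end{proof}

\end{document}
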